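# Shaping Enclosing Ellipsoids of Convex Membership Sets from Uniform Samples: The Sharp Worst-Case Loss in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Lasserre and Yang (2024) enclose a set-membership estimate in two steps. The shape of the ellipsoid is taken from the covariance of uniform samples, and its center and size are then optimized. We determine how far the first step can be improved for convex sets. The *loss* of a shape is the factor by which the volume radius of the resulting ellipsoid exceeds that of the *minimum enclosing ellipsoid* (MEE). Take $N$ independent uniform samples from a convex body in $\mathbb R^d$, with $d\to\infty$ and $N/d\to\infty$. The smallest worst-case loss that a rule seeing only the samples can guarantee with high probability is
$$(1+o(1))\Big[\tfrac1d+\big(1-N^{-1/d}\big)^2\Big]^{-1/2}.$$
The covariance has worst-case loss $(1+o(1))\sqrt d$. It is therefore optimal, leading constant included, exactly when $\log N=o(\sqrt d)$. The lower bound holds for system identification with $d+2$ measurements, even if the loss is measured against the first-order sums-of-squares ellipsoid. We also treat projections from $\mathbb R^n$ with $\log n=o(\sqrt d)$. In fixed dimension $d\ge2$, without projection, the optimal loss at confidence $0.9$ is $1+\Theta(N^{-1/d})$.

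**Keywords:** Set-Membership Estimation, Minimum Enclosing Ellipsoid, Minimax Lower Bounds

## 1. Introduction

When measurement noise is known only to be bounded, the data determine a set of compatible models. *Set-membership estimation* (SME) reports this set $\mathcal S\subset\mathbb R^n$ (Milanese and Vicino, 1991). Our running example is the following.

**Example 1 (System Identification).** Let $x_{k+1}=U_k\theta+\nu_k$, where the regressor matrices $U_k$ are known inputs and $\|\nu_k\|\le\beta_k$. The SME of $\theta$ is
$$\mathcal S=\{\theta\in\mathbb R^n\mid g_k(\theta):=\beta_k^2-\|x_{k+1}-U_k\theta\|^2\ge0\ \text{ for all }k\}.\tag{SME}$$
This is a special case of Example 1 in Tang et al. (2024).

Throughout, $\mathcal S$ is a convex body, *i.e.,* compact and convex with nonempty interior. The vector $\xi=P\theta$ consists of the first $d$ coordinates of $\theta$, where $2\le d\le n$, and $\mathcal S_\xi=P\mathcal S$. Logarithms are natural.

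**Minimum Enclosing Ellipsoid.** A convenient summary of $\mathcal S_\xi$ is its MEE. The sums-of-squares (SOS) hierarchy of Nie and Demmel (2005) converges to it. Tang et al. (2024) found the log-determinant objective of that hierarchy numerically fragile. They proposed fixing a shape $Q\succ0$ first and then relaxing the *generalized Chebyshev center* problem
$$r_Q(\mathcal S)=\min_{\mu\in\mathbb R^d}\ \max_{\xi\in\mathcal S_\xi}\|\xi-\mu\|_Q,\qquad \|x\|_Q^2=x^{\mathsf T}Qx.\tag{GCC}$$

**Shapes from Samples.** To choose $Q$, they draw uniform samples and use the sample covariance $\hat\Sigma$. We call $Q=\hat\Sigma^{-1}$ the *covariance rule*. (They print $\hat\Sigma$ itself as $Q$. With the norm in (GCC), it is the inverse that reproduces the shape of the samples.) They support the rule with four small numerical examples.

**Challenges.** The MEE is determined by extreme points, which samples rarely approach. How much can the covariance rule lose, and can another statistic of the samples do better?

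Suppose $n=d$ and the number of samples satisfies $d\ll N\le e^d$. Existing arguments place the best worst-case loss between the orders $\sqrt{d/\log N}$ and $\min\{\sqrt d,\ d/\log N\}$ (Appendix F). These differ by as much as $d^{1/4}$. Closing the gap takes more than hiding the *size* of the set, because (GCC) repairs any error in size or center.

**Contributions.** We close the gap and find the leading constant as $d\to\infty$. The lower bound uses a simplex from which all but a few vertices have been cut away. The cut removes so little volume that the samples do not reveal which vertices remain. A matching rule chooses between the sample covariance and the MEE of the samples. For $n=d$, it follows that the covariance rule can lose a factor $\sqrt d$ in volume radius, and that improving this worst case by even one percent takes $e^{\Omega(\sqrt d)}$ samples. We also find the optimal rate in fixed dimension. All lower bounds are worst-case statements about rules that do not read the constraints when choosing $Q$.

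**Paper Organization.** Section 2 states the main theorem. Section 3 describes the hard instances, the optimal rule and the fixed-dimension rate. Section 4 gives examples and Section 5 concludes. Proofs are in Appendices A–E, and related work is in Appendix F.

## 2. The Minimax Loss of Sampled Shapes

The *volume radius* of an ellipsoid is the geometric mean of its semi-axes. Define
$$v_Q(\mathcal S)=\frac{r_Q(\mathcal S)}{(\det Q)^{1/(2d)}},\qquad v(\mathcal S)=\min_{Q\succ0}v_Q(\mathcal S),\qquad \ell(Q,\mathcal S)=\frac{v_Q(\mathcal S)}{v(\mathcal S)}.$$
These are the volume radius of the ellipsoid from (GCC), that of the MEE, and the *loss* of $Q$. The ratio of volumes is $\ell^d$. Relaxing (GCC) can only enlarge the ellipsoid, so lower bounds on $\ell$ apply at every relaxation order.

For a set of the form (SME), let $v_{\rm sos}(\mathcal S)\ge v(\mathcal S)$ be the value of the first-order SOS program. This is the smallest volume radius of an ellipsoid $\{\|\xi-\mu\|_E\le1\}$ for which $1-\|P\theta-\mu\|_E^2$ is a nonnegative combination of the $g_k$ plus a sum of squares of affine functions.

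A *shape rule* is a measurable, possibly randomized, map from $N$ independent uniform samples $\theta^1,\dots,\theta^N\in\mathcal S$ to a matrix $Q\succ0$. Its running time is unrestricted. Set
$$\Lambda=\Lambda(n,d,N)=\Big[\frac d{n^2}+\big(1-N^{-1/n}\big)^2\Big]^{-1/2}.$$
When $\log N=o(n)$, we have $\Lambda=(1+o(1))\,n/\sqrt{d+\log^2N}$. Sampling $\mathcal S_\xi$ itself uniformly is the case $n=d$.

**Theorem 1 (Sharp Loss of Sampled Shapes).** For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon)$ such that, whenever
$$d\ge C\log^2n\qquad\text{and}\qquad N\ge Cd,\tag{1}$$
the following hold.

(i) For every shape rule there is a convex body $\mathcal S$ of the form (SME), with $n+2$ measurements, on which
$$v_Q(\mathcal S)\ge(1-\varepsilon)\,\Lambda\,v_{\rm sos}(\mathcal S)$$
with probability at least $1-\varepsilon$. On this event, $\ell(Q,\mathcal S)\ge(1-\varepsilon)\Lambda$.

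(ii) For every convex body $\mathcal S$, Algorithm 1 below returns $Q$ with $\ell(Q,\mathcal S)\le(1+\varepsilon)\Lambda$ with probability at least $1-\varepsilon$.

The proof is given in Appendices B and C. Part (i) shows that the loss comes from replacing the log-determinant program by samples, since the lowest order of that program is better by the full factor.

Let $\Sigma$ be the covariance of $P\theta$ for $\theta$ uniform in $\mathcal S$.

**Corollary 2 (Covariance Rule).** Every convex body satisfies $\ell(\Sigma^{-1},\mathcal S)\le(n+1)/\sqrt d$. If $d\ge C(\varepsilon)\log^2n$, some SME with $n+2$ measurements satisfies
$$\ell(\Sigma^{-1},\mathcal S)\ge(1-\varepsilon)\,n/\sqrt d.$$
On this set, for each $N\ge C(\varepsilon)d$, the same lower bound holds for $\hat\Sigma^{-1}$ with probability at least $1-\varepsilon$.

Hence, as $d/\log^2n\to\infty$ and $N/d\to\infty$, the covariance rule is asymptotically minimax if and only if $\log N=o(\sqrt d)$.

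The same factor governs estimation of the volume of the MEE. Let $v_1$ be the volume radius of the MEE of the points $\xi^i=P\theta^i$.

**Corollary 3 (Volume of the MEE).** Under (1), every convex body satisfies $v_1\le v(\mathcal S)\le(1+\varepsilon)\Lambda v_1$ with probability at least $1-\varepsilon$. No statistic $\hat v$ of the samples satisfies $\hat v\le v(\mathcal S)\le(1-\varepsilon)\Lambda\hat v$ with probability at least $2/3$ for every convex body.

Both corollaries are proved in Appendix D.

## 3. Hard Instances and Optimal Rules

### 3.1 Hiding the Vertices of a Simplex

Let $\mathcal T=\{\theta\ge0,\ \sum_{i\le n}\theta_i\le1\}$. For $J\subseteq[d]=\{1,\dots,d\}$, put
$$\mathcal S_J=\Big\{\theta\in\mathcal T\ \Big|\ \sum_{i\in[d]\setminus J}(\theta_i-a)^2\le r^2\Big\}.\tag{2}$$
The parameters $a\le1/n$ and $r\approx1/\Lambda$ are fixed in Appendix B. This is an SME with $n+2$ measurements: the slabs $|\theta_i-\frac12|\le\frac12$, the slab $|\sum_i\theta_i-\frac12|\le\frac12$, and the cylinder in (2).

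The argument has three parts.

- The radius $r$ is just large enough that $N$ samples from $\mathcal T$ all fall in $\mathcal S_\emptyset$ with high probability. The samples then say almost nothing about $J$.
- If $J$ is small, an ellipsoid that is long only in the directions of $J$ encloses $P\mathcal S_J$. Its volume radius is about $r$.
- The vertices $e_j$, $j\in J$, belong to $\mathcal S_J$. A shape chosen independently of $J$ needs volume radius about $1$ to reach them.

The construction also defeats two natural remedies.

**Proposition 4 (Many Shapes and Hit-and-Run).** Theorem 1(i) remains true under either or both of the following changes.

(i) The rule outputs a list of $L\le\exp(d/(C\log^2n))$ shapes, and the best one is kept after solving (GCC) for each.

(ii) In place of independent samples, the rule sees $N$ steps of hit-and-run, including the endpoints of every chord. The chain starts from a uniform point and draws directions from a fixed distribution.

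### 3.2 Choosing Between Two Ellipsoids

**Algorithm 1: Select a Shape from Samples**

**Input:** points $\xi^i=P\theta^i$, $i=1,\dots,N$, and an accuracy $\varepsilon$.

1. Compute their MEE $\mathcal E_N=\{\|\xi-c\|_{Q_1}\le1\}$ and $v_1=(\det Q_1)^{-1/(2d)}$.
2. Compute their mean $\bar\xi$, covariance $\hat\Sigma=\frac1N\sum_i(\xi^i-\bar\xi)(\xi^i-\bar\xi)^{\mathsf T}$, and $v_2=(n+1)(\det\hat\Sigma)^{1/(2d)}$.
3. If $v_2\le(1+\varepsilon/2)\Lambda v_1$, return $\hat\Sigma^{-1}$. Otherwise return $Q_1$.

The two candidates are good in complementary situations. If typical samples lie deep inside $\mathcal E_N$, the covariance ellipsoid is small. Otherwise $\mathcal S$ cannot extend very far beyond $\mathcal E_N$, because moving typical points slightly toward a distant point would push a detectable amount of volume out of $\mathcal E_N$. Lemma A5 quantifies this trade-off.

### 3.3 Fixed Dimension

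For fixed $d$ and growing $N$, the MEE of the samples alone has the optimal rate.

**Theorem 5 (Rate in Fixed Dimension).** Let $n=d\ge2$.

(i) For every $N$ and every shape rule, there is a convex body of the form (SME) on which $\ell(Q,\mathcal S)\ge1+N^{-1/d}/200$ with probability at least $1/3$.

(ii) If $N\ge170^d$, every convex body satisfies $\ell(Q_1,\mathcal S)\le1+340N^{-1/d}$ with probability at least $0.9$.

The proof is given in Appendix E. The constants are not optimized.

## 4. Examples

### 4.1 What More Samples Buy

For $n=d\to\infty$ and $N/d\to\infty$, Theorem 1 and Corollary 2 give the following worst-case losses, up to factors $1+o(1)$.

| Samples | Best rule | Covariance rule |
|---|---|---|
| $\log N=o(\sqrt d)$ | $\sqrt d$ | $\sqrt d$ |
| $\log N=b\sqrt d$, $b>0$ | $\sqrt{d/(1+b^2)}$ | $\sqrt d$ |
| $\log N=d^\gamma$, $\frac12<\gamma<1$ | $d^{1-\gamma}$ | $\sqrt d$ |
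| $N=b^d$, $b>1$ | $b/(b-1)$ | $\sqrt d$ |

For instance, the number of samples needed to guarantee loss $2$ is $2^{(1+o(1))d}$.

### 4.2 The Covariance Rule in Small Dimensions

Tang et al. (2024) observe that the covariance recovers the MEE shape for a rectangle and a triangle. Symmetry forces this, since these are affine images of regular polygons.

Consider instead the double cone $\{|\theta_1|+\|(\theta_2,\dots,\theta_d)\|\le1\}$. It lies between the cross-polytope and the unit ball, so its MEE is the unit ball. Direct integration gives
$$\Sigma=\frac{\operatorname{diag}(2,d,\dots,d)}{(d+1)(d+2)}.$$
With the exact covariance, (GCC) returns semi-axes $1,\sqrt{d/2},\dots,\sqrt{d/2}$, so the volume ratio is $(d/2)^{(d-1)/2}$. For $d=4,9,16$, the parameter dimensions of their random linear systems, this is about $2.8$, $410$ and $5.9\times10^6$.

## 5. Conclusions

For convex sets in the regime (1), we found the worst-case cost of choosing the shape of an enclosing ellipsoid from uniform samples, including its leading constant. With $e^{o(\sqrt d)}$ samples, no rule improves asymptotically on the covariance. A better guarantee at that sample size needs other information, such as the constraints themselves. The results do not say that typical identification problems are hard, and the upper bounds do not cover nonconvex pose sets. The sharp constant remains open when $N$ is proportional to $d$ or when $d=O(\log^2n)$.

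## Appendix A. Preliminaries

Let $Z=P\theta$ with $\theta$ uniform in $\mathcal S$. This vector is log-concave, with mean $m$ and covariance $\Sigma$. We use four published facts.

**(F1) Circumradius** (Kannan et al., 1995, Theorem 4.1). A convex body in $\mathbb R^n$ with centroid $0$ and identity covariance lies in the centered ball of radius $\sqrt{n(n+2)}$. Applying an affine map and then $P$ gives
$$\|\xi-m\|_{\Sigma^{-1}}\le n+1\qquad\text{for all }\xi\in\mathcal S_\xi.\tag{A1}$$

**(F2) Sample covariance** (Adamczak et al., 2011). Let $X_1,\dots,X_N$, $N\ge d$, be independent, centered, isotropic log-concave vectors in $\mathbb R^d$. With probability at least $1-2e^{-c_0\sqrt d}$,
$$\Big\|\frac1N\sum_iX_iX_i^{\mathsf T}-I\Big\|\le C_0\sqrt{d/N},$$
where $c_0,C_0>0$ are absolute constants.

**(F3) Support of the MEE** (John, 1948). The MEE of a finite set that affinely spans $\mathbb R^d$ is unique. It equals the MEE of some subset of at most $d(d+3)/2$ points.

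**(F4) Szász's inequality** (Horn and Johnson, 2013, Section 7.8). Let $Q\succ0$ be $d\times d$ and let $I$ be a uniformly random $k$-subset of $[d]$. The principal submatrix $Q_I$ satisfies $\mathbb E\log\det Q_I\ge\frac kd\log\det Q$.

**Asymptotic Notation.** In Appendices B–D, $\varepsilon$ is fixed and $C$ is large. We write $o(1)$ for a quantity that tends to zero as $C\to\infty$, uniformly over $\mathcal S$ and over $(n,d,N)$ satisfying (1). Note that (1) forces $d,n\to\infty$. Put
$$t=1-N^{-1/n},\qquad w=\sqrt d/n.$$
Then
$$1/\Lambda=\|(t,w)\|,\qquad w=o(1),\qquad (\log n)/n=o(w).$$

Since $\mathbb E\|\bar\xi-m\|_{\Sigma^{-1}}^2=d/N$, Markov's inequality and (F2) show that, with probability $1-o(1)$,
$$(1-o(1))\Sigma\preceq\hat\Sigma\preceq(1+o(1))\Sigma.\tag{A2}$$

## Appendix B. Proof of Theorem 1(i) and Proposition 4

Set $\zeta=\varepsilon/5$. In (2), choose
$$\tau=1-(n^3N)^{-1/n},\qquad a=\frac{1-\tau}n,\qquad r_0^2=(1+\zeta)(\tau^2+da^2),\qquad r=(1+\zeta)r_0.$$
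We have $n\tau\ge n(1-n^{-3/n})\to\infty$. Also $\tau\le t+3(\log n)/n$ and $a\sqrt d\le w$. For large $C$, therefore,
$$n\tau\ge800\zeta^{-6},\qquad \frac1n\le\tau\le r\le\frac{(1+\zeta)^2}{\Lambda}.\tag{A3}$$
If $\theta\in\tau\mathcal T$, then $\sum_{i\le d}(\theta_i-a)^2\le\tau^2+da^2$. Hence
$$\tfrac1n\mathcal T\subseteq\mathcal S_\emptyset\subseteq\mathcal S_I\subseteq\mathcal S_J\subseteq\mathcal T\qquad\text{for }I\subseteq J.\tag{A4}$$

**Lemma A1 (The Cut Removes Little Volume).** For $\theta$ uniform in $\mathcal T$,
$$\mathbb P\big[\|P\theta-a\mathbf 1\|>r_0\big]\le4n(1-\tau)^n=\frac4{n^2N}.$$

**Proof.** Each coordinate exceeds $\tau$ with probability $(1-\tau)^n$. Put $x=\theta/a$ and $b=\tau/a$, so that $b\ge n\tau$ and $1/a=n+b$. It remains to bound the probability of
$$\mathcal A=\Big\{\max_{i\le d}x_i\le b,\quad\sum_{i\le d}(x_i-1)^2>(1+\zeta)(b^2+d)\Big\}.$$

The density of $x$ is $n!\,a^n$ on $\{x\ge0,\ \sum_ix_i\le n+b\}$. Since $n!\le e\sqrt n\,(n/e)^n$, it is at most
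$$e\sqrt n\,(1-\tau)^n\,e^{b}\,e^{-\sum_ix_i}.$$
Let $X$ be a standard exponential variable and $u=1/((1+\zeta)b)$. The exponential Markov inequality and the identity $u(1+\zeta)b^2=b$ give
$$\mathbb P[\mathcal A]\le e\sqrt n\,(1-\tau)^n\Big(e^{-(1+\zeta)u}\,\mathbb E\big[e^{u(X-1)^2}\mathbf 1_{X\le b}\big]\Big)^d.$$

For $0\le X\le b$, we have $u(X-1)^2\le u+X/(1+\zeta)\le u+(1-\zeta/2)X$. Use $e^y\le1+y+\frac12y^2e^y$ for $y\ge0$, together with $\mathbb E(X-1)^2=1$ and $e^u\le2$:
$$\mathbb E\big[e^{u(X-1)^2}\mathbf 1_{X\le b}\big]\le1+u+u^2\int_0^\infty(y-1)^4e^{-\zeta y/2}\,dy\le1+u+769\,\zeta^{-5}u^2.$$
By (A3), $u\le\zeta^6/800$, so the right side is at most $1+(1+\zeta)u$. Thus $\mathbb P[\mathcal A]\le e\sqrt n(1-\tau)^n$. The lemma follows from $d+e\sqrt n\le4n$. ∎

**Lemma A2 (A Small Certified Ellipsoid).** Let $p=|J|/d<1$ and $H(p)=-p\log p-(1-p)\log(1-p)$. Then
$$v_{\rm sos}(\mathcal S_J)\le r\,n^pe^{H(p)/2}.$$

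**Proof.** Write $\sigma=\sum_{i\le n}\theta_i$. The constraint polynomials are
$$g_i=\theta_i(1-\theta_i)\ \ (i\le n),\qquad g_{n+1}=\sigma(1-\sigma),\qquad g_{n+2}=r^2-\sum_{i\in[d]\setminus J}(\theta_i-a)^2.$$
They satisfy the identity
$$1-\sum_{i\in J}\theta_i^2=\sum_{i=1}^{n+1}g_i+(1-\sigma)^2+\sum_{i\in[n]\setminus J}\theta_i^2.$$
Multiply it by $p$ and add $(1-p)r^{-2}g_{n+2}$. The result is a first-order certificate for the ellipsoid
$$p\sum_{i\in J}\xi_i^2+\frac{1-p}{r^2}\sum_{i\in[d]\setminus J}(\xi_i-a)^2\le1.$$
Its volume radius is $r^{1-p}e^{H(p)/2}$, and $r\ge1/n$. ∎

**Lemma A3 (A Fixed Shape Against Random Vertices).** Let $Q\succ0$ and let $I$ be a uniformly random $k$-subset of $[d]$, where $1\le k\le d$. Then
$$\mathbb E\log v_Q(\mathcal S_I)\ge-\frac{\log(e(k+1))}{2k}.$$

**Proof.** Since $r^2\ge da^2$, the set $\mathcal S_I$ contains $0$ and every $e_i$ with $i\in I$. Let $\rho=r_Q(\mathcal S_I)$. Give $V=\operatorname{span}\{e_i:i\in I\}\subseteq\mathbb R^d$ the inner product defined by $Q$. Projecting the optimal center orthogonally onto $V$ gives a point $\mu$ within distance $\rho$ of these $k+1$ points.

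In orthonormal coordinates on $V$, form the square matrix with columns $(z-\mu,\ \rho/\sqrt k)$, where $z$ ranges over the $k+1$ points. Subtracting the column for $z=0$ from the others shows that its determinant has absolute value $(\rho/\sqrt k)\sqrt{\det Q_I}$. Each column has squared norm at most $\rho^2(1+1/k)$. Hadamard's inequality gives
$$\det Q_I\le k(1+1/k)^{k+1}\rho^{2k}\le e(k+1)\rho^{2k}.$$
Take logarithms and expectations, and apply (F4). ∎

**Proof of Theorem 1(i) and Proposition 4(i).** We allow a list of $L$ shapes. The theorem is the case $L=1$.

*Step 1: choosing $J$.* Fix $k=k(\zeta)$ with $\log(e(k+1))/(2k)\le\zeta$. For large $C$ we have $k\le d$.

Fix $Q$, and let $W=\log v_Q(\mathcal S_I)$ for a random $k$-subset $I$. Lemma A3 gives $\mathbb EW\ge-\zeta$. By (A4), $W$ ranges over an interval of length at most $\log n$. Hence $q=\mathbb P[W\ge\mathbb EW-\zeta]$ satisfies $0\le q\log n-(1-q)\zeta$, and so
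$$\mathbb P[W\ge-2\zeta]\ge q\ge\frac{\zeta}{2\log n}.$$

Let $J$ be the union of $M=\lceil2\zeta^{-1}\log n\,\log(L/\zeta)\rceil$ independent random $k$-subsets. By the monotonicity in (A4),
$$\mathbb P_J\big[v_Q(\mathcal S_J)<e^{-2\zeta}\big]\le(1-q)^M\le\zeta/L.\tag{A5}$$
Moreover, $p=|J|/d$ satisfies
$$p\log n\le\frac{kM\log n}{d}=O_\zeta\Big(\frac{(1+\log L)\log^2n}d\Big)=o(1).$$
Lemma A2 and (A3) now give, for every possible $J$,
$$v_{\rm sos}(\mathcal S_J)\le(1+o(1))(1+\zeta)^2/\Lambda.\tag{A6}$$

*Step 2: the samples do not reveal $J$.* Run the rule on $N$ uniform samples from $\mathcal T$, independent of $J$. By (A5) and a union bound, with probability at least $1-\zeta$ all of its shapes satisfy $v_Q(\mathcal S_J)\ge e^{-2\zeta}$.

Replace every sample outside $\mathcal S_J$ by a fresh uniform point of $\mathcal S_J$. Given $J$, this produces independent uniform samples from $\mathcal S_J$. By Lemma A1 and (A4), the probability of any replacement is at most $4/n^2$. When there is none, the rule returns the same shapes, provided we reuse its internal randomness.

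Averaging over $J$ yields a fixed $J$ with the following property. On samples from $\mathcal S_J$, with probability at least $1-\zeta-4/n^2\ge1-\varepsilon$, every returned shape satisfies
$$v_Q(\mathcal S_J)\ge e^{-2\zeta}\ge(1-o(1))e^{-4\zeta}\Lambda\,v_{\rm sos}(\mathcal S_J)\ge(1-\varepsilon)\Lambda\,v_{\rm sos}(\mathcal S_J).$$
The middle inequality follows from (A6). ∎

**Proof of Proposition 4(ii).** A step of hit-and-run draws a direction, computes the chord through the current point, and moves to a uniform point of that chord. Run the chain in $\mathcal T$. The uniform distribution is stationary, so every iterate is uniform in $\mathcal T$.

Suppose a chord is not contained in $\mathcal S_\emptyset$. By convexity it has an endpoint outside $\mathcal S_\emptyset$. The diameter of $\mathcal T$ is $\sqrt2$, so with conditional probability at least $1/n$ the next iterate is within $\sqrt2/n$ of that endpoint. By (A3), $r-r_0\ge\zeta\tau>\sqrt2/n$, so such an iterate satisfies $\|P\theta-a\mathbf 1\|>r_0$.

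Lemma A1 therefore shows that each chord leaves $\mathcal S_\emptyset$ with probability at most $4/(nN)$. Except with probability $8/n$, the starting point and all $N$ chords lie in $\mathcal S_\emptyset$. They are then also chords of $\mathcal S_J$, and the chains in $\mathcal T$ and $\mathcal S_J$ can be coupled to coincide. Repeat Step 2 with $8/n$ in place of $4/n^2$. ∎

## Appendix C. Proof of Theorem 1(ii)

The first lemma is the standard sampling argument of Clarkson (1995) and Gärtner and Welzl (2001).

**Lemma A4 (Mass Outside the Sample MEE).** Let $N\ge d+1$, and let $Z$ be independent of the samples. Then
$$\mathbb P[Z\notin\mathcal E_N]\le\frac{d(d+3)}{2(N+1)},$$
where the probability is over both $Z$ and the samples.

**Proof.** Treat $Z$ as sample number $N+1$. By (F3), at most $d(d+3)/2$ of the $N+1$ points lie outside the MEE of the others. The points are exchangeable. ∎

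**Lemma A5 (Spread Limits Reach).** Let $\mathcal E=\{\|\xi-c\|_Q\le1\}$ be a fixed ellipsoid with $\mathbb P[Z\notin\mathcal E]\le\delta$, and let $\alpha=\operatorname{tr}(Q\Sigma)$. Suppose $s\in(0,1)$ and
$$2(n+1)\sqrt{\delta s^{-n}}\le\eta\le\tfrac12.$$
Then
$$\sqrt{s^2\alpha+(1-s)^2r_Q(\mathcal S)^2}\le1+2\eta s.$$

**Proof.** Fix $x\in\mathcal S$ and put $Y=\|sZ+(1-s)Px-c\|_Q$. The point $s\theta+(1-s)x$ is uniform on a subset of $\mathcal S$ of relative volume $s^n$. Thus $\mathbb P[Y>1]\le\delta s^{-n}<1$.

By (A1), $\|Z-m\|_Q\le(n+1)\sqrt\alpha$. Any two values of $Y$ therefore differ by at most $2(n+1)s\sqrt\alpha$. Some value is at most $1$, so
$$Y\le1+2(n+1)s\sqrt\alpha\;\mathbf 1_{Y>1}.$$
Taking $L^2$ norms gives
$$\sqrt{s^2\alpha+\|sm+(1-s)Px-c\|_Q^2}=\sqrt{\mathbb EY^2}\le1+\eta s\sqrt\alpha.\tag{A7}$$

The same derivation applies with $1$ in place of $s$. It gives $\sqrt\alpha\le1+\eta\sqrt\alpha$, hence $\sqrt\alpha\le2$.

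The norm in (A7) equals $(1-s)\|Px-\mu\|_Q$, where $\mu=(c-sm)/(1-s)$ does not depend on $x$. Maximizing over $x$ proves the lemma. ∎

**Proof of Theorem 1(ii).** We show that, with probability $1-o(1)$, the output satisfies
$$v_Q(\mathcal S)\le(1+\varepsilon)\Lambda v_1.\tag{A8}$$
This suffices because $v_1\le v(\mathcal S)$.

By Lemma A4 and Markov's inequality, the mass outside $\mathcal E_N$ is at most $\delta=n^3/N$ with probability at least $1-2/n$. Fix samples for which this and (A2) hold.

*Case 1: the output is $\hat\Sigma^{-1}$.* By (A1) and (A2), $v_Q(\mathcal S)\le(1+o(1))v_2$. The test in step 3 gives (A8).

*Case 2: the output is $Q_1$.* Now $v_2>(1+\varepsilon/2)\Lambda v_1$. The arithmetic–geometric mean inequality gives
$$\operatorname{tr}(Q_1\hat\Sigma)\ge d\,\det(Q_1\hat\Sigma)^{1/d}=\frac{d\,v_2^2}{(n+1)^2v_1^2}.$$
Put $\alpha=\operatorname{tr}(Q_1\Sigma)$. Using (A2), we obtain for large $C$
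$$\min\Big\{\sqrt{\operatorname{tr}(Q_1\hat\Sigma)},\ \sqrt\alpha\Big\}\ge(1+\varepsilon/3)\,w\Lambda.\tag{A9}$$

All samples lie in $\mathcal E_N$, so $\operatorname{tr}(Q_1\hat\Sigma)\le1$. Then (A9) gives $(1+\varepsilon/3)w\le1/\Lambda\le t+w$. It follows that
$$\log N\ge nt\ge\varepsilon\sqrt d/3>7\log n.$$
We may therefore apply Lemma A5 with $s=(n^7/N)^{1/n}<1$ and $\eta=2(n+1)/n^2=o(1)$.

This choice satisfies $0\le t-(1-s)\le7(\log n)/n=o(w)$ and $w-sw\le tw=o(t)$. Consequently,
$$\|(1-s,\ sw)\|=(1-o(1))/\Lambda.$$
If $r_{Q_1}(\mathcal S)\ge(1+\varepsilon/3)\Lambda$, then Lemma A5 and (A9) would give
$$1+o(1)\ge(1+\varepsilon/3)\,\Lambda\,\|(1-s,\ sw)\|=(1+\varepsilon/3)(1-o(1)).$$
This is false for large $C$. Hence $v_{Q_1}(\mathcal S)=r_{Q_1}(\mathcal S)\,v_1<(1+\varepsilon/3)\Lambda v_1$, which proves (A8). ∎

## Appendix D. Proofs of Corollaries 2 and 3

**Proof of Corollary 2.** Let $\{\|\xi-c\|_E\le1\}$ be the MEE of $\mathcal S_\xi$. Then $1\ge\operatorname{tr}(E\Sigma)\ge d\det(E\Sigma)^{1/d}$, so
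$$v(\mathcal S)\ge\sqrt d\,(\det\Sigma)^{1/(2d)}.$$
By (A1), $v_{\Sigma^{-1}}(\mathcal S)\le(n+1)(\det\Sigma)^{1/(2d)}$. This proves the upper bound.

For the lower bound, apply Theorem 1(i), with accuracy $\varepsilon/3$, to the covariance rule with $n^2$ samples. Here $t=o(w)$, so $\Lambda=(1-o(1))n/\sqrt d$. We obtain a set $\mathcal S$ on which
$$\ell(\hat\Sigma^{-1},\mathcal S)\ge(1-\varepsilon/3-o(1))\,n/\sqrt d$$
with probability at least $2/3$.

On the event (A2), the losses of $\hat\Sigma^{-1}$ and $\Sigma^{-1}$ differ by a factor $1+o(1)$. The two events intersect, so $\ell(\Sigma^{-1},\mathcal S)\ge(1-\varepsilon/2)n/\sqrt d$. Applying (A2) again transfers the bound to each $N\ge Cd$. ∎

**Proof of Corollary 3.** The first claim follows from (A8).

For the second, couple samples from $\mathcal T$ and $\mathcal S_\emptyset$ as in Appendix B, so that they agree with probability $1-o(1)$. If such a statistic existed, then with positive probability one value $\hat v$ would be valid for both bodies. This would give
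$$v(\mathcal T)\le(1-\varepsilon)\Lambda\,v(\mathcal S_\emptyset)\le(1-\varepsilon)\Lambda r\le(1-\varepsilon)(1+\varepsilon/5)^2\le1-\varepsilon/2.$$
But Lemma A3 with $k=d$ gives $v(\mathcal T)\ge(e(d+1))^{-1/(2d)}=1-o(1)$. ∎

## Appendix E. Proof of Theorem 5

**Proof of (i).** Let $\mathcal B=\{\|\theta\|_1\le1\}$, an intersection of $2^{d-1}$ slabs. Put $s=N^{-1/d}/20$ and $h=-\log(1-s)\ge s$. For $j\in[d]$, define the SME
$$\mathcal K_j=\mathcal B\cap\Big\{\theta_j^2+(1-s)^{-2}\sum_{i\ne j}\theta_i^2\le1\Big\}.$$

A point of $\mathcal B\setminus\mathcal K_j$ has $\|\theta\|>1-s$, and hence $\|\theta\|_\infty\ge\|\theta\|^2/\|\theta\|_1>1-2s$. Such points have relative volume at most $d(2s)^d$ in $\mathcal B$. Samples from $\mathcal B$ and $\mathcal K_j$ can therefore be coupled to agree except with probability $Nd(2s)^d=d\,10^{-d}\le0.02$.

Fix $Q$, normalized so that $\det Q=1$. Put $y_i=h/d-\frac12\log Q_{ii}$. Hadamard's inequality gives $\sum_iy_i\le h$.

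The ellipsoid defining $\mathcal K_j$ shows that $v(\mathcal K_j)\le e^{-h+h/d}$. Also, $\mathcal K_j$ contains $\pm e_j$ and $\pm e^{-h}e_i$ for every $i$. Hence
$$\log\ell(Q,\mathcal K_j)\ge\max\big\{h-y_j,\ -\min_iy_i\big\}.$$

Suppose that $g\ge1$ indices $j$ have $\log\ell(Q,\mathcal K_j)<h/10$. Each of them has $y_j>0.9h$, and every $i$ has $y_i>-0.1h$. Summing gives $h>(g-d/10)h$, so $g<1+d/10\le0.6d$.

Choose $j$ uniformly and independently of samples from $\mathcal B$, and then apply the coupling. For some $j$, the rule run on $\mathcal K_j$ has loss at least $e^{h/10}\ge1+N^{-1/d}/200$ with probability at least $0.4-0.02>1/3$. ∎

**Proof of (ii).** By Lemma A4 and Markov's inequality, the mass outside $\mathcal E_N$ is at most $\delta=5d(d+3)/N$ with probability at least $0.9$.

Take $s=85N^{-1/d}\le\frac12$. The hypothesis of Lemma A5 holds with $\eta=\frac12$, because $80d(d+1)^2(d+3)\le85^d$ for $d\ge2$. Since $v_1\le v(\mathcal S)$,
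$$\ell(Q_1,\mathcal S)\le r_{Q_1}(\mathcal S)\le\frac{1+s}{1-s}\le1+4s.\qquad∎$$

## Appendix F. Related Work

**Enclosing Membership Sets.** The two-step method studied here is due to Tang et al. (2024). Its second step generalizes the relaxed Chebyshev center of Eldar et al. (2008). Gao et al. (2024) use samples to approximate minimum enclosing balls of pose sets from the inside.

**Upper Bounds from Samples.** The bound $(n+1)/\sqrt d$ for the covariance is a direct consequence of Kannan et al. (1995), and Adamczak et al. (2011) make it effective from samples. Giannopoulos and Milman (2000), Brazitikos et al. (2017) and Naszódi (2019) show that the convex hull of random points contains a scaled copy of the body. For $n=d$ and $d^2\le N\le e^d$, this yields loss $O(d/\log N)$.

Shrinking the body toward one of its points, as in Lemma A5, is the device of Naszódi's Lemma 2.1. Our lemma adds the variance term $s^2\alpha$, which couples the two bounds and produces the sharp constant. Up to a logarithmic factor, Theorem 5(ii) also follows from Naszódi's theorem.

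**Lower Bounds.** Goyal and Rademacher (2009) show that learning a convex body in symmetric difference needs $2^{\Omega(\sqrt d)}$ samples. Eldan (2011) shows that polynomially many samples do not determine its volume within a constant factor. Our hard bodies have almost the same volume and almost the same uniform measure, so the obstruction is different.

Brieden et al. (2001) prove a lower bound of order $\sqrt{d/\log d}$ for approximating the circumradius with polynomially many oracle queries. Eisenbrand et al. (2026) derive containment lower bounds by a reduction involving that problem. The underlying example, a ball with a hidden spike, adapts to our setting and gives order $\sqrt{d/\log N}$. We borrow the idea of hiding a spike and place it at the vertices of a simplex.

The scale $\sqrt d+\log N$ is familiar from Paouris (2006). Tails of the Euclidean norm on $\ell_1$ balls were studied by Schechtman and Zinn (1990) and Kabluchko et al. (2019). Lemma A1 is a version for the simplex that is uniform in $N$, proved by classical truncation (see Nagaev, 1979).

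**Position of Our Results.** To our knowledge, the minimax loss of sampled shapes had not been determined, even in order of magnitude. Theorem 1(i) improves the hidden-spike bound by a factor of order $d^{1/4}$ at $\log N=\sqrt d$. Theorem 1(ii) shows that no further asymptotic improvement is possible in the regime (1).
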